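\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eqd}{\stackrel{d}{=}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Stable Laws for the Median with Random Sample Size]{Stable Laws for the Sample Median with Random Sample Size: Exact Student and Laplace Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60E07, 60J80, 62E10, 62E15, 62G30.}
\keywords{Sample median; random sample size; random stability; Student's $t$-distribution; Laplace distribution; median of medians.}

\begin{abstract}
When the number of observations is random, the Student and Laplace laws appear as limits of the sample median. We ask when they are attained exactly and, more generally, which laws are reproduced up to scale by the median of a random odd number of observations. Student's law with $\nu$ degrees of freedom has this property if and only if $2/\nu$ is an integer. The Laplace law has it precisely for integer scale factors, and the sample size is then a maximum of shifted discrete Pareto variables. We classify the laws with positive density at the median that admit all scale factors. They have power tails of index at most $2$, and index $2$ characterizes Student's law with two degrees of freedom. The classification rests on the fact, proved here, that every median of medians is distributed as an ordinary median with random sample size.
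\end{abstract}

\maketitle

\section{Introduction}

Data collected during a fixed period usually come in a number that the observer does not control. Such randomness does not disappear in large samples. It turns the normal limit of a statistic into a scale mixture of normal laws.

Let $X_1,X_2,\ldots$ be independent observations with distribution function $F$, and let $\N=\{1,2,\ldots\}$. For odd $m$ let $M_m$ be the median of $X_1,\ldots,X_m$. By a \emph{sample size} we mean a random variable
$$N=2K+1,\qquad K\in\{0,1,2,\ldots\},$$
independent of the observations. It is \emph{non-trivial} if $\Prob(N>1)>0$. Even sizes $m$ are covered as well if one of the two central observations is chosen by a fair coin, because the result is distributed as $M_{m-1}$. The average of the two central observations is not treated here.

Quantiles of samples with random size were studied by \citet{Gn89}. \citet{BK05,BK08} obtained Student and Laplace limits for asymptotically normal statistics. The Student limit arises from the negative binomial variable $N_n(r)$ with
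\begin{equation}\label{NB}
\Prob(N_n(r)=j)=\frac{\Gamma(j+r-1)}{\Gamma(j)\,\Gamma(r)}\,n^{-r}\Big(1-\frac1n\Big)^{j-1},\qquad j\in\N .
\end{equation}
The Laplace limit arises from maxima of independent discrete Pareto variables $Y(s)\in\N$ with
\begin{equation}\label{Par}
\Prob(Y(s)\le k)=\frac{k}{s+k},\qquad k\in\N,\quad s>0 .
\end{equation}
For the sample median, \citet{CUB22} refined both limit theorems to second order Chebyshev--Edgeworth and Cornish--Fisher expansions.

The classical limit laws for sums and maxima are reproduced exactly by the operation that creates them. This suggests asking whether the two limit laws of \citet{CUB22} are reproduced exactly by the median. We call $F$ \emph{median-stable} with factor $c>0$ if
\begin{equation}\label{stab}
c\,M_N\eqd X_1
\end{equation}
for some non-trivial sample size $N$. We call it \emph{completely median-stable} if every $c>1$ is a factor.

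For random sums the corresponding question has a long history. \citet{KMM84} treated geometric sums, and \citet{Bu96} connected the general case with branching processes and semigroups of generating functions. Further examples are in \citet{KKRT12}, and \citet{Sa26} gives general existence and representation theorems. Random maxima and minima are studied in \citet{Vo87}. In these settings the operation acts through the generating function of $N$, and it is evident that a sum of sums is a sum and that a maximum of maxima is a maximum.

A median of medians, in contrast, is in general not the median of the pooled sample. It has been studied as a separate statistic, under the names ninther and remedian, by \citet{Tu78}, \citet{RB90}, \citet{CH13} and \citet{La24}. The non-normal limit laws of \citet{RB90} solve (\ref{stab}) for non-random $N$. We know of no earlier study of (\ref{stab}) for random $N$.

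Three special cases of our results show what can happen.
\begin{itemize}
\item If $X_1$ has Student's law with two degrees of freedom and $K$ is geometric, $\Prob(K=k)=n^{-1}(1-1/n)^k$, then $\sqrt n\,M_{2K+1}\eqd X_1$ for every $n$.
\item If $X_1$ has a centered Laplace law and $\Prob(N>m)=1/m$ for odd $m$, then $2M_N\eqd X_1$.
\item If $X_1$ is standard normal, then no non-trivial $N$ satisfies (\ref{stab}).
\end{itemize}

Our main result, Theorem~\ref{student}, determines all cases in which the scaled median of a Student sample has a Student law. In particular, \emph{Student's law $S_\nu$ with $\nu$ degrees of freedom is median-stable if and only if}
$$\nu\in\{2,\ 1,\ 2/3,\ 1/2,\ 2/5,\ \ldots\},$$
\emph{and it is then completely median-stable.} For general laws we need only the usual condition for asymptotic normality of $M_m$, with the population median placed at zero.\\[0.5ex]
{\bf Assumption A:} {\it $F(0)=1/2$, and $F$ has a derivative $p_0\in(0,\infty)$ at zero.}\\[0.5ex]
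Symmetry is not assumed. It will follow from stability.

Section 2 gives a criterion for a statistic to be distributed as $M_N$. In Section 3 we show that all iterated medians satisfy it. Section 4 classifies the median-stable and the completely median-stable laws under Assumption A. The Student and Laplace laws are treated in Sections 5 and 6, where (\ref{NB}) and (\ref{Par}) reappear as the only sample sizes giving certain exact identities. Section 7 records the resulting quantile formulas.

\section{Non-Asymptotic Representations for the Sample Median}

Throughout we write $V(x)=2F(x)-1$, and $w=1-v^2$ for $v\in[-1,1]$. Define
$$a_k=\binom{2k}{k}4^{-k},\qquad b_k=(2k+1)\,a_k,\qquad g_k(v)=b_k\int_0^v(1-t^2)^k\,dt .$$
The sequence $b_k$ is increasing, $b_0=1$, $b_1=3/2$ and $b_k\sim2\sqrt{k/\pi}$. The beta formula for order statistics gives, for every $F$,
\begin{equation}\label{GN}
2\,\Prob(M_N\le x)-1=G_N(V(x)),\qquad\text{where}\quad G_N(v)=\E\,g_K(v).
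\end{equation}
By the law of large numbers, $g_k(v)\to\sgn v$ as $k\to\infty$. For $j\ge1$ the derivative of $a_jvw^j$ in $v$ is $b_jw^j-b_{j-1}w^{j-1}$. Summation yields the classical identities
\begin{equation}\label{gk}
g_k(v)=v\sum_{j=0}^k a_jw^j,\qquad b_k=\sum_{j=0}^k a_j ,
\end{equation}
and therefore
\begin{equation}\label{Q}
\frac{G_N(v)}{v}=\sum_{j\ge0}Q_jw^j,\qquad Q_j=a_j\,\Prob(K\ge j),\qquad v\ne0 .
\end{equation}

Let $\cG$ be the set of all functions $G_N$. It is closed under countable mixtures. Let $\cP$ be the set of functions on $0<|v|<1$ given by a convergent power series in $w$ with non-negative coefficients. It is closed under sums and products.

\begin{proposition}\label{crit}
{\rm (i)} Let $G$ be odd and continuous on $[-1,1]$ with $G(1)=1$. Then $G\in\cG$ if and only if $G'\in\cP$. If $G'(v)=\sum_k\theta_kw^k$, then the law of the sample size is unique and is given by $\Prob(K=k)=\theta_k/b_k$.

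{\rm (ii)} If $G,\tilde G\in\cG$, then $1-G(v)\tilde G(v)=\E\,w^{\xi}$ for a random variable $\xi\in\N$.

{\rm (iii)} A pointwise limit of functions from $\cG$ belongs to $\cG$ if it is continuous at zero.
\end{proposition}

\noindent{\bf Remark:} Put $u=1-v$, so that $w=u(2-u)$. By (i), for every $G\in\cG$ there are $r\in\N$ and $C>0$ such that
\begin{equation}\label{tail}
1-G(1-u)=C\,u^r\,h(u)\quad\text{for small }u>0,
\end{equation}
where $h$ is analytic at zero and $h(0)=1$. For the standard normal law $\Phi$, relation (\ref{stab}) would make $1-\Phi(cx)$ asymptotically proportional to $(1-\Phi(x))^r$. Mills' ratio forces $c^2=r=1$, and then $N=1$. So $\Phi$ is not median-stable.\\[1ex]
{\it Proof of Proposition \ref{crit}:} (i) We have $G_N'(v)=\sum_k\Prob(K=k)\,b_kw^k$ for $0<|v|<1$. Conversely, let $G'=\sum_k\theta_kw^k$ with $\theta_k\ge0$. Monotone convergence gives $G=\sum_k(\theta_k/b_k)g_k$, and putting $v=1$ shows that the weights sum to one.

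(ii) The function $1-g_kg_l$ is a polynomial in $w$, equal to $0$ at $w=0$ and to $1$ at $w=1$. By (\ref{gk}) its derivative in $w$ is
$$\frac{g_k'g_l+g_kg_l'}{2v}=\frac{b_kw^k}{2}\sum_{j=0}^l a_jw^j+\frac{b_lw^l}{2}\sum_{j=0}^k a_jw^j .$$
Hence it is the generating function of a law on $\N$. Now average over $k$ and $l$.

(iii) Let $G_{N_n}\to G$, where $N_n=2K_n+1$. Along a subsequence, $\Prob(K_n=k)\to\pi_k$ for all $k$. Since $g_k\to\sgn$, we get $G=\sum_k\pi_kg_k+(1-\sum_k\pi_k)\sgn$. Continuity at zero gives $\sum_k\pi_k=1$. \hfill$\Box$

\section{Transfer Theorem from Iterated Medians to Random Sample Sizes}

We define \emph{iterated medians} recursively. A single observation is an iterated median. So is the median of an odd number of iterated medians computed from disjoint sets of observations. The groups may have different sizes and depths. The whole finite grouping may also be random, provided that it is independent of the observations.

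\begin{theorem}\label{transfer}
For every iterated median $T$ there is a sample size $N$, with a law not depending on $F$, such that $T\eqd M_N$ for all $F$. In particular, $\cG$ is closed under composition.
\end{theorem}

\noindent{\bf Remarks: 1.} Tukey's ninther is the median of three medians of three. Here
$$(g_1\circ g_1)'=\tfrac{27}{16}\,w^3+\tfrac{9}{16}\,w^4=\tfrac{27}{35}\,g_3'+\tfrac{8}{35}\,g_4' .$$
So the ninther is distributed as $M_N$ with $\Prob(N=7)=27/35$ and $\Prob(N=9)=8/35$.

{\bf 2.} Disjointness is essential. The median of $X_1,X_1,X_1,X_2,X_3,X_4,X_5$ leads to $G'=2w-\frac58w^2$, which is not in $\cP$.\\[1ex]
{\it Proof of Theorem \ref{transfer}:} Since $\cG$ is closed under mixtures, we may assume that the grouping is non-random, and we use induction. Let $T$ be the median of independent $T_1,\ldots,T_{2k+1}$, where $2\Prob(T_i\le x)-1=G^{(i)}(V(x))$ with $G^{(i)}\in\cG$. For independent signs $\varepsilon_i=\pm1$ with means $y_i$ put
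$$H(y_1,\ldots,y_{2k+1})=\E\sgn(\varepsilon_1+\cdots+\varepsilon_{2k+1}).$$
Taking $\varepsilon_i=1$ exactly when $T_i\le x$, we find $2\Prob(T\le x)-1=G(V(x))$ with $G=H(G^{(1)},\ldots,G^{(2k+1)})$. This function is odd and continuous, and $G(1)=1$.

The polynomial $H$ is affine in each variable, and conditioning on $\varepsilon_i$ gives
$$\frac{\partial H}{\partial y_i}=\Prob\Big(\sum\nolimits_{j\ne i}\varepsilon_j=0\Big).$$
Let $\Pi_i$ be the set of partitions of the $2k$ indices $j\ne i$ into $k$ pairs. If $\sum_{j\ne i}\varepsilon_j=0$, then exactly $k!$ of these partitions have opposite signs in every pair. Otherwise none has. Hence
$$\mathbf 1\Big\{\sum\nolimits_{j\ne i}\varepsilon_j=0\Big\}=\frac1{k!}\sum_{\pi\in\Pi_i}\ \prod_{\{j,l\}\in\pi}\frac{1-\varepsilon_j\varepsilon_l}{2}.$$
Taking expectations and using the chain rule, we obtain
$$G'=\frac{1}{2^k\,k!}\sum_{i=1}^{2k+1}(G^{(i)})'\sum_{\pi\in\Pi_i}\ \prod_{\{j,l\}\in\pi}\big(1-G^{(j)}G^{(l)}\big).$$
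Every factor lies in $\cP$ by Proposition \ref{crit}(i) and (ii). Thus $G'\in\cP$ and $G\in\cG$.

Finally, $G_N\circ G_{N'}$ describes the median of $N$ independent copies of $M_{N'}$, which is an iterated median with random grouping. \hfill$\Box$

\begin{corollary}\label{mixture}
Let Assumption A hold, let $T_n$ be iterated medians, and let $D_n\to\infty$ be constants. If $D_nT_n$ converges in distribution, then the limit is the law of $\zeta Z$, where $Z$ is standard normal and $\zeta\ge0$ is independent of $Z$.
\end{corollary}

\noindent{\it Proof of Corollary \ref{mixture}:} Write $T_n\eqd M_{N_n}$ and choose $\delta>0$ with $F(\delta)<1$. For every odd $m$,
$$\Prob(N_n=m)\,(1-F(\delta))^m\le\Prob(T_n>\delta)\to0 .$$
So $N_n\to\infty$ in probability. Under Assumption A the distribution function of $2p_0\sqrt m\,M_m$ tends uniformly to $\Phi$, see \citet[Section 2.3.3]{Se80}. Conditioning on $N_n$ shows that $\zeta_nZ$ has the same limit as $D_nT_n$, where $\zeta_n=D_n/(2p_0\sqrt{N_n})$. Since $\Prob(\zeta_n>t)\,\Prob(|Z|>1)\le\Prob(|\zeta_nZ|>t)$, the sequence $\zeta_n$ is tight. Take for $\zeta$ a limit along a subsequence. \hfill$\Box$

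\section{Median-Stable Distributions}

By (\ref{GN}), relation (\ref{stab}) is the functional equation
\begin{equation}\label{FE}
V(cx)=G_N(V(x)),\qquad x\in\mathbb R .
\end{equation}
For a non-trivial $N$ put $\kappa=\E\,b_K\in(1,\infty]$. By Proposition \ref{crit}(ii) we may define $\xi\in\N$ through $1-G_N(v)^2=\E\,w^\xi$. From (\ref{Q}),
\begin{equation}\label{xi}
\sum_{n\ge0}\Prob(\xi>n)\,w^n=\frac{1-\E\,w^\xi}{1-w}=\Big(\sum_{j\ge0}Q_jw^j\Big)^2 .
\end{equation}
Since $\sum_jQ_j=\kappa$, we have $\E\,\xi=\kappa^2$. If $\kappa<\infty$, let $B_n$ be the Galton--Watson process with $B_0=1$ and offspring law that of $\xi$, and let $W=\lim_nB_n/\kappa^{2n}$.

\begin{theorem}\label{fixedN}
Let $N$ be non-trivial. Relation (\ref{stab}) has a solution $F$ satisfying Assumption A, for some $c$, if and only if
\begin{equation}\label{log}
\E\big(\sqrt N\,\ln N\big)<\infty .
\end{equation}
In this case $c=\kappa$, and for each $p_0>0$ the only solution is given by
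\begin{equation}\label{Vstar}
2F(x)-1=V_*(x):=\sgn(x)\,\sqrt{1-\E\exp(-4p_0^2x^2W)} .
\end{equation}
This law is a scale mixture of centered normal laws.
\end{theorem}

\noindent{\bf Remarks: 1.} The use of $W$ follows the theory of random sums, see \citet{Bu96}. There the offspring variable is $N$ itself. For the median it has to be replaced by $\xi$.

{\bf 2.} For non-random $N$, the theorem identifies the limit laws of \citet{RB90} as normal scale mixtures. If $N=3$, then $\xi$ takes the values $2$ and $3$ with probabilities $3/4$ and $1/4$.\\[1ex]
{\it Proof of Theorem \ref{fixedN}:} By (\ref{xi}), $\E(\xi\ln\xi)<\infty$ if and only if $\sum_{i,j}Q_iQ_j\ln(i+j+1)<\infty$. Because
$$\ln(j+1)\le\ln(i+j+1)\le\ln(i+1)+\ln(j+1),$$
this is equivalent to $\sum_jQ_j\ln(j+1)<\infty$. Since $a_j\sim(\pi j)^{-1/2}$, it is equivalent to (\ref{log}).

Condition (\ref{log}) implies $\kappa<\infty$. So does the existence of a solution, because dividing (\ref{FE}) by $V(x)$ and letting $x\to0$ gives $c=\kappa$. We may therefore assume $\kappa<\infty$. We use the Kesten--Stigum theorem, see \citet[Chapter I]{AN72}. If $\E(\xi\ln\xi)=\infty$, then $W=0$ almost surely. Otherwise $\E W=1$, and $\Prob(W=0)$ is the extinction probability, which is zero here.

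The $n$-th iterate $G_N^{\circ n}$ preserves signs and satisfies $1-G_N^{\circ n}(v)^2=\E(1-v^2)^{B_n}$. For any $F$ satisfying Assumption A we have $\kappa^nV(x/\kappa^n)\to2p_0x$. Bounded convergence gives
\begin{equation}\label{conv}
G_N^{\circ n}\big(V(x/\kappa^n)\big)\to V_*(x),\qquad x\in\mathbb R .
\end{equation}
If $F$ is a solution, the left side equals $V(x)$. Hence $V=V_*$. In particular $W$ is not identically zero, and (\ref{log}) holds.

Conversely, let (\ref{log}) hold. Then $V_*$ increases continuously from $-1$ to $1$, and $V_*'(0)=2p_0$. Applying (\ref{conv}) at $x$ and at $\kappa x$ gives $V_*(\kappa x)=G_N(V_*(x))$. Finally, the left side of (\ref{conv}) is $2\Prob(\kappa^nT_n\le x)-1$ for an iterated median $T_n$, so Corollary \ref{mixture} applies. \hfill$\Box$

\begin{theorem}\label{complete}
Under Assumption A the following statements are equivalent.
\begin{itemize}
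\item[(a)] $F$ is median-stable for a sequence of factors $c_n\downarrow1$.
\item[(b)] $F$ is completely median-stable.
\item[(c)] There are $\lambda_1,\lambda_2,\ldots\ge0$ with $\sum_k\lambda_k(b_k-1)=1$ such that
\begin{equation}\label{ODE}
x\,V'(x)=\psi(V(x))\quad\text{for }x\ne0,\qquad\psi(v)=\sum_{k\ge1}\lambda_k\big(g_k(v)-v\big).
\end{equation}
\end{itemize}
A sequence $(\lambda_k)$ normalized as in {\rm(c)} belongs to some such $F$ if and only if $\sum_k\lambda_k\sqrt k\,\ln k<\infty$, and it determines $F$ up to scale. Moreover, for some $C>0$,
\begin{equation}\label{index}
1-F(x)=F(-x)\sim C\,x^{-\nu}\quad\text{as }x\to\infty,\qquad\nu=\sum_{k\ge1}\lambda_k\in(0,2].
\end{equation}
Every $\nu\in(0,2]$ occurs, and $\nu=2$ holds if and only if $F$ is a rescaled Student law $S_2$.
\end{theorem}

\noindent{\bf Remarks: 1.} Thus $S_2$ holds the extreme position that the normal law holds among the classical stable laws. No completely median-stable law satisfying Assumption A has finite variance.

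{\bf 2.} The equivalence of (a) and (b) has a counterpart for sums, see \citet{Bu96} and \citet[Lemma 3.2]{Sa26}. For $\nu=2$ we get $\psi(v)=v-v^3$, the nonlinearity that \citet{EFP17} derived from majority voting on a ternary branching tree.\\[1ex]
{\it Proof of Theorem \ref{complete}:} First let $(\lambda_k)$ be any sequence normalized as in (c). Since $b_k-1\ge1/2$, with equality only for $k=1$, we have $0<\nu\le2$. Also $\sum_k\lambda_kb_k=1+\nu$. Hence $\psi$ is odd and continuously differentiable on $[-1,1]$, with $\psi'(v)=-\nu+\sum_k\lambda_kb_kw^k$. It is strictly concave on $[0,1]$ and vanishes at $0$ and $1$. Consequently
\begin{equation}\label{psi}
\psi'(0)=1,\qquad 0<\psi(v)<v\ \text{ on }(0,1),\qquad\psi(1-u)=\nu u+\mathcal O(u^2).
\end{equation}

(a)$\Rightarrow$(c). By (\ref{Vstar}), $V$ is an odd homeomorphism of $\mathbb R$ onto $(-1,1)$, smooth away from zero. Since $\E W=1$, the same formula gives $xV'(x)/V(x)\to1$ as $x\to0$. Let $2K_n+1$ be the sample size belonging to $c_n$, and put
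$$\pi_{n,k}=\Prob(K_n=k)\,\frac{b_k-1}{c_n-1},\qquad k\ge1 .$$
These numbers sum to one because $c_n=\E\,b_{K_n}$. With $v=V(x)$, equation (\ref{FE}) reads
$$\frac{V(c_nx)-V(x)}{c_n-1}=\sum_{k\ge1}\pi_{n,k}\,\frac{g_k(v)-v}{b_k-1}.$$
The last fraction tends to zero as $k\to\infty$. Passing to a subsequence along which $\pi_{n,k}\to\pi_k$ for all $k$, we get (\ref{ODE}) with $\lambda_k=\pi_k/(b_k-1)$. By (\ref{gk}), $(g_k(v)/v-1)/(b_k-1)\uparrow1$ as $v\downarrow0$. Dividing (\ref{ODE}) by $V(x)$ and letting $x\downarrow0$ therefore gives $\sum_k\pi_k=1$.

(c)$\Rightarrow$(b). Let $\Psi_t$ be the flow of the equation $\dot v=\psi(v)$ on $[-1,1]$. By (\ref{ODE}), $V(e^tx)=\Psi_t(V(x))$. For $0<\delta\le1/\nu$ the Euler step
$$v+\delta\psi(v)=(1-\delta\nu)\,g_0(v)+\sum_{k\ge1}\delta\lambda_k\,g_k(v)$$
belongs to $\cG$. By Theorem \ref{transfer}, so do its iterates. Since $\psi$ is Lipschitz, the $n$-th iterate with $\delta=t/n$ converges to the continuous function $\Psi_t$. Proposition \ref{crit}(iii) gives $\Psi_t\in\cG$. This is (\ref{FE}) with $c=e^t$, and the sample size is non-trivial for $t>0$.

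The implication (b)$\Rightarrow$(a) is obvious.

Now fix a normalized sequence. In terms of the inverse $x(v)$ of $V$, equation (\ref{ODE}) is $(\ln x(v))'=1/\psi(v)$. By (\ref{psi}) this defines, uniquely up to a constant factor, an increasing bijection of $(0,1)$ onto $(0,\infty)$, and hence a symmetric law solving (\ref{ODE}). Assumption A holds exactly when $\ln(x(v)/v)$ has a finite limit at zero. The derivative of this function is $(v-\psi(v))/(v\psi(v))>0$, and $\psi(v)\sim v$. So the condition is the finiteness of
$$\int_0^1\frac{v-\psi(v)}{v^2}\,dv=\sum_{k\ge1}\lambda_k\sum_{j=1}^ka_j\int_0^1\frac{1-w^j}{v}\,dv=\frac12\sum_{k\ge1}\lambda_k\sum_{j=1}^ka_j\sum_{i=1}^j\frac1i .$$
The coefficient of $\lambda_k$ has exact order $\sqrt k\,\ln(k+1)$, which gives the stated criterion.

By (\ref{psi}), $1/\psi(v)-1/(\nu(1-v))$ is bounded near $v=1$. Hence $x(v)^\nu(1-v)$ has a finite positive limit, which proves (\ref{index}). Sequences supported on $\{1,k\}$ give all $\nu\in[1/(b_k-1),2]$. Finally, $\nu=2$ means that $\lambda_1=2$ and all other $\lambda_k$ vanish. Then $\psi(v)=v(1-v^2)$, and $x(v)$ is proportional to $v/\sqrt{1-v^2}$. Since $2S_2(x)-1=x/\sqrt{2+x^2}$, the theorem is proved. \hfill$\Box$

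\section{Student's Distribution as Exact Law of the Random Sample Median $M_N$}

Let $U_\nu$ be a Student variable with $\nu>0$ degrees of freedom, divided by $\sqrt\nu$. With a normalizing constant $A_\nu$,
$$V_\nu(x):=2\,\Prob(U_\nu\le x)-1=A_\nu\int_0^x(1+t^2)^{-(\nu+1)/2}\,dt .$$
We need the following positivity property of the Student quantile function.

\begin{proposition}\label{LE}
Let $\mu=2/\ell$ with $\ell\in\N$. Define $\rho(v)=(1+x^2)^{-1/\ell}$ for $v=V_\mu(x)$, and $\rho(\pm1)=0$. Then $\rho(v)=\sum_{k\ge1}\pi_kw^k$ with $\pi_k\ge0$ and $\sum_k\pi_k=1$.
\end{proposition}

\noindent{\bf Remark:} For $\ell=1$ we have $\rho=w$, and for $\ell=2$ we have $\rho=\cos(\frac\pi2\sqrt{1-w})$. The recursion for the $\pi_k$ that follows from (\ref{lane}) below has terms of both signs, so we use a fixed point argument instead.\\[1ex]
{\it Proof of Proposition \ref{LE}:} From $dv/dx=A_\mu(1+x^2)^{-1/\ell-1/2}$ we get $\rho'(v)=-2x/(\ell A_\mu\sqrt{1+x^2})$. A second differentiation gives the Lane--Emden equation
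\begin{equation}\label{lane}
-\rho''=\lambda\,\rho^{\ell-1},\qquad\rho(0)=1,\quad\rho'(0)=0,\qquad\text{where }\lambda=2/(\ell A_\mu^2).
\end{equation}

Let $\mathcal K$ be the set of functions $f(v)=\sum_{k\ge1}\pi_kw^k$ on $[-1,1]$, with $(\pi_k)$ a probability distribution, that are concave and Lipschitz with constant $\ell+1$ as functions of $v$. This set is convex and contains $1-v^2$. It is compact in $C[-1,1]$ by the Arzel\`a--Ascoli theorem and the continuity theorem for generating functions. For $f\in\mathcal K$ put
$$(Jf)(v)=\int_{|v|}^1\int_0^t f(y)^{\ell-1}\,dy\,dt .$$
Then $-(Jf)''=f^{\ell-1}$, so $Jf$ is concave, and it is Lipschitz with constant $1$. By (\ref{gk}),
$$\int_{|v|}^1\int_0^t(1-y^2)^k\,dy\,dt=\frac1{b_k}\int_{|v|}^1g_k(t)\,dt=\frac1{b_k}\sum_{j=0}^k\frac{a_j\,w^{j+1}}{2(j+1)} .$$
Hence $Jf$ is a series in $w$ with non-negative coefficients and no constant term. Concavity gives $f(y)\ge1-|y|$, so
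$$(Jf)(0)=\int_0^1(1-y)f(y)^{\ell-1}\,dy\ge\frac1{\ell+1}.$$
Thus $f\mapsto Jf/(Jf)(0)$ maps $\mathcal K$ continuously into itself. By Schauder's theorem it has a fixed point $f$. This function satisfies (\ref{lane}) with some $\lambda'>0$ in place of $\lambda$.

Let $\eta$ solve $-\eta''=\eta^{\ell-1}$ with $\eta(0)=1$ and $\eta'(0)=0$. Uniqueness for the initial value problem gives $\rho(v)=\eta(\sqrt\lambda\,v)$ and $f(v)=\eta(\sqrt{\lambda'}\,v)$. Both functions are positive on $[0,1)$ and vanish at $1$. So both $\sqrt\lambda$ and $\sqrt{\lambda'}$ equal the first positive zero of $\eta$, and $\rho=f\in\mathcal K$. \hfill$\Box$

\begin{theorem}\label{student}
Let $X_1\eqd U_\mu$, and let $\nu,c>0$ with $(\nu,c)\ne(\mu,1)$. A sample size $N$ with $c\,M_N\eqd U_\nu$ exists if and only if
\begin{equation}\label{cond}
2/\mu\in\N,\qquad\nu/\mu\in\N\qquad\text{and}\qquad c\ge1 .
\end{equation}
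The law of $N$ is then unique. In particular, $S_\mu$ is median-stable if and only if $2/\mu\in\N$, and it is then completely median-stable.
\end{theorem}

\noindent{\bf Remarks: 1.} The Cauchy law is completely median-stable, whereas no Student law with finite variance is median-stable. The law $S_\nu$ is that of a scaled median of some Student sample of non-trivial size if and only if $\nu$ is rational.

{\bf 2.} A condition of the same form occurs for sums: a gamma law is stable under random summation exactly when its shape parameter is the reciprocal of an integer, see \citet[Section 2.7 and Lemma 3.1]{Sa26}. Necessity is proved there from the analyticity of a generating function at zero, and our use of (\ref{tail}) starts from the same idea. Expansions of the type (\ref{hill}) below were used by \citet{Hi70} to compute Student quantiles.\\[1ex]
{\it Proof of Theorem \ref{student}:} By (\ref{GN}) we have to decide whether $G(v)=V_\nu(c\,V_\mu^{-1}(v))$ belongs to $\cG$. Put $v=V_\mu(x)$, $z=1/(1+x^2)$ and $q=1-c^{-2}$. Then $1+c^2x^2=c^2(1-qz)/z$, and
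\begin{equation}\label{Gprime}
G'(v)=\frac{A_\nu}{A_\mu\,c^{\nu}}\;z^{(\nu-\mu)/2}\,(1-qz)^{-(\nu+1)/2}.
\end{equation}
If $\mu=2/\ell$ and $\nu=r\mu$ with $\ell,r\in\N$, this becomes
\begin{equation}\label{Grho}
G'=\frac{A_\nu}{A_\mu\,c^{\nu}}\;\rho^{\,r-1}\,(1-q\rho^\ell)^{-(\nu+1)/2}.
\end{equation}
Under (\ref{cond}) we have $0\le q<1$. The binomial series and Proposition \ref{LE} show that $G'\in\cP$. Existence and uniqueness follow from Proposition \ref{crit}(i).

For the converse we assume $G\in\cG$ and proceed in four steps.

{\it Step 1: a tail expansion.} For $x>0$ define $\sigma=\sigma_\mu(x)$ by
$$\sigma^{\mu/2}=\mu\int_x^\infty(1+t^2)^{-(\mu+1)/2}\,dt .$$
Termwise integration shows that $\sigma$ is analytic in $x^{-2}$ at zero, with $\sigma\sim x^{-2}$. So $y=x^2$ has an expansion $\sigma y=1+e_0\sigma+e_1\sigma^2+e_2\sigma^3+\cdots$. Differentiating the definition of $\sigma$ gives
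$$\Big(\sigma^2\,\frac{dy}{d\sigma}\Big)^2=\sigma y\,(\sigma+\sigma y)^{\mu+1},$$
where $-\sigma^2\,dy/d\sigma=1-e_1\sigma^2-2e_2\sigma^3-\cdots$. We take logarithms and compare the coefficients of $\sigma$, $\sigma^2$ and $\sigma^3$:
\begin{align*}
0&=e_0+(\mu+1)(e_0+1),\\
2(\mu+4)\,e_1&=e_0^2+(\mu+1)(e_0+1)^2,\\
-3(\mu+6)\,e_2&=e_0^3+(\mu+1)(e_0+1)^3 .
\end{align*}
With $\beta_\mu=(\mu+1)/(\mu+2)$ the result is
\begin{equation}\label{hill}
x^2=\frac1\sigma-\beta_\mu+\frac{\beta_\mu\,\sigma}{2(\mu+4)}+\frac{\beta_\mu\,\mu\,\sigma^2}{3(\mu+2)(\mu+6)}+\mathcal O(\sigma^3).
\end{equation}

{\it Step 2: $\nu/\mu\in\N$.} Put $\tau=\sigma_\nu(cx)$ and $\gamma=c^{-2}$. Then $\tau$ is analytic in $\sigma$ at zero, and
$$\gamma\sigma/\tau=1+d_1\sigma+d_2\sigma^2+d_3\sigma^3+\cdots .$$
The quantities $u=1-v$ and $1-G(v)$ are constant multiples of $\sigma^{\mu/2}$ and $\tau^{\nu/2}$, respectively. Therefore (\ref{tail}) gives $\nu=r\mu$ with $r\in\N$, and $\gamma\sigma/\tau=h(u)^{-2/\nu}$. The last function is a power series in $\sigma^{\mu/2}$. Since expansions in real powers of $\sigma$ are unique,
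\begin{equation}\label{gap}
d_j=0\quad\text{unless}\quad2j/\mu\in\N .
\end{equation}

{\it Step 3: $2/\mu\in\N$.} Suppose not. Then $d_1=0$, so that
$$\tau=\gamma\sigma+\mathcal O(\sigma^3),\qquad\gamma/\tau=1/\sigma+d_2\sigma+d_3\sigma^2+\mathcal O(\sigma^3).$$
Write (\ref{hill}) for $\nu$, $cx$ and $\tau$, multiply it by $\gamma$, and compare it with (\ref{hill}) itself. The constant terms give $\gamma=\beta_\mu/\beta_\nu$. The case $\nu=\mu$ would lead to the excluded value $c=1$. Hence $\nu>\mu$ and $\gamma<1$. The next two coefficients give
\begin{align*}
d_2&=\frac{\beta_\mu}{2}\Big(\frac1{\mu+4}-\frac{\gamma}{\nu+4}\Big),\\
d_3&=\frac{\beta_\mu}{3}\Big(\frac{\mu}{(\mu+2)(\mu+6)}-\frac{\gamma^2\,\nu}{(\nu+2)(\nu+6)}\Big).
\end{align*}
Clearly $d_2>0$. By (\ref{gap}), $\mu=4/m$ for an integer $m$, and $m$ is odd since $2/\mu\notin\N$. Then $6/\mu=3m/2$ is not an integer, so $d_3=0$. Inserting the value of $\gamma$, we obtain
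\begin{align*}
0&=\nu(\nu+2)(\mu+1)^2(\mu+6)-\mu(\mu+2)(\nu+1)^2(\nu+6)\\
&=(\nu-\mu)\big[(\mu+6)(\nu+\mu+2)-\mu(\mu+2)(\nu+1)^2\big].
\end{align*}
With $\mu=4/m$ and $\nu=4r/m$, the vanishing of the bracket means
$$m^2\,(3m+2)\,(m+2r+2)=2\,(m+2)\,(m+4r)^2 .$$
The left side is odd and the right side is even, a contradiction.

{\it Step 4: $c\ge1$.} We now know that (\ref{Grho}) holds. Suppose that $c<1$, so $q<0$. Let $R$ solve $R''=\lambda R^{\ell-1}$ with $R(0)=1$ and $R'(0)=0$, on its maximal interval $[0,t_0)$, where $t_0\le\infty$. The function $R$ is analytic, increasing and convex, and it tends to infinity as $t\to t_0$.

By (\ref{lane}), $\rho$ is even and analytic near zero, and $\rho(it)=R(t)$ for small $t$. So $\rho$, regarded as a function of $w$, extends to a positive real analytic function on $(0,1+t_0^2)$, equal to $R(\sqrt{w-1})$ for $w\ge1$. Because $q<0$, the right side of (\ref{Grho}) extends analytically to the same interval. At the right endpoint it has order $\rho^{-1-\ell/2}$, so it tends to zero.

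On the other hand, $G'$ is a series in $w$ with non-negative coefficients. By Pringsheim's theorem, the radius of convergence of such a series, if finite, is a singular point. The series therefore converges on all of $(0,1+t_0^2)$, where its sum is positive and non-decreasing. This contradiction completes the proof. \hfill$\Box$\\[1ex]

For $\mu=2$ the sample size in Theorem \ref{student} is of the type (\ref{NB}).

\begin{corollary}\label{pascal}
Let $F=S_2$, let $r,n\in\N$, and put $N=2N_n(r)+2r-3$. Then
$$\Prob\big(\sqrt{rn}\,M_N\le x\big)=S_{2r}(x)\qquad\text{for all }x\in\mathbb R,$$
and no other law of the sample size has this property.
\end{corollary}

\noindent{\bf Remark:} For $n=1$ the size is non-random, and the identity is a known property of order statistics from $S_2$, see \citet{Jo02}. For $n>1$ it is a form of the Student approximation of \citet{CUB22} with no correction terms and no remainder.\\[1ex]
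{\it Proof of Corollary \ref{pascal}:} Take $\mu=2$, $\nu=2r$ and $c=\sqrt n$, so that $z=w$ and $q=1-1/n$. The coefficient of $w^k$ in (\ref{Gprime}) vanishes for $k<r-1$. For $k\ge r-1$ it is proportional to $\Gamma(k+3/2)\,q^{k-r+1}/(k-r+1)!$. Also, $b_k$ is proportional to $\Gamma(k+3/2)/k!$. By Proposition \ref{crit}(i), $\Prob(K=k)$ is proportional to $\binom{k}{r-1}q^{k-r+1}$. This means $K\eqd N_n(r)+r-2$. It remains to note that $\sqrt2\,U_2$ and $\sqrt{2r}\,U_{2r}$ have the laws $S_2$ and $S_{2r}$. \hfill$\Box$

\section{Laplace Distribution as Exact Law of the Random Sample Median $M_N$}

In \citet{CUB22} the Laplace limit comes from a maximum of identically distributed variables (\ref{Par}). The exact identity requires a maximum of such variables with increasing parameters.

\begin{theorem}\label{laplace}
A centered Laplace law is median-stable with factor $c$ if and only if $c\in\{2,3,\ldots\}$. The law of the sample size is unique, namely
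\begin{equation}\label{NL}
N\eqd2\max_{1\le i\le c-1}\big(Y_i(i/2)+i\big)-1,
\end{equation}
where the $Y_i(i/2)$ are independent and have the law (\ref{Par}) with $s=i/2$.
\end{theorem}

\noindent{\bf Remark:} Here $\E N=\infty$, but (\ref{log}) holds. Since its tails are exponential, Theorem \ref{complete} already shows that the Laplace law cannot admit factors arbitrarily close to one.\\[1ex]
{\it Proof of Theorem \ref{laplace}:} We may take $V(x)=\sgn(x)(1-e^{-|x|})$. Then (\ref{FE}) requires
\begin{equation}\label{GL}
G_N(v)=1-(1-v)^c,\qquad0\le v\le1 .
\end{equation}
By (\ref{tail}), $c$ is an integer, and $c=1$ corresponds to $N=1$. Conversely, let $c\ge2$ be an integer. The function $1-|v|=1-\sqrt{1-w}$ lies in $\cP$, hence so does $c(1-|v|)^{c-1}$. By Proposition \ref{crit}(i), exactly one law of $N$ satisfies (\ref{GL}).

To find it, subtract (\ref{Q}) from $1/v=\sum_ja_jw^j$, where $v>0$. This gives
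$$\sum_{j\ge0}a_j\,\Prob(K<j)\,w^j=\frac{(1-\sqrt{1-w})^c}{\sqrt{1-w}}=\sum_{j\ge c}2^{c-2j}\binom{2j-c}{j}w^j .$$
The last equality is the case $t=w/4$ of the identity
$$\frac1{\sqrt{1-4t}}\Big(\frac{1-\sqrt{1-4t}}{2t}\Big)^c=\sum_{k\ge0}\binom{2k+c}{k}t^k,$$
see \citet[Section 5.4]{GKP94}. Thus $K\ge c-1$. Taking $j=k+1$ with $k\ge c-1$, we get
$$\Prob(K\le k)=2^c\binom{2j-c}{j}\Big/\binom{2j}{j}=\prod_{i=1}^{c-1}\frac{k+1-i}{i/2+(k+1-i)} .$$
By (\ref{Par}), the $i$-th factor is $\Prob(Y_i(i/2)+i-1\le k)$. This proves (\ref{NL}). \hfill$\Box$

\section{Exact Formulas for Quantiles of $M_N$}

The function $G_N$ in (\ref{GN}) does not depend on $F$. An exact identity for one parent law therefore gives the distribution of $M_N$ for all of them. Corollary \ref{pascal} yields $\Prob(M_N\le x)=S_{2r}\big(\sqrt{rn}\,S_2^{-1}(F(x))\big)$. Inverting this relation and (\ref{GL}), we obtain closed forms in place of Cornish--Fisher expansions.

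\begin{corollary}
Let $F$ be continuous and strictly increasing, and let $x_\alpha$ be the $\alpha$-quantile of $M_N$.

{\rm(i)} If $N$ is as in Corollary \ref{pascal} and $S_{2r}(u_\alpha)=\alpha$, then
$$x_\alpha=F^{-1}\Big(\frac12+\frac{u_\alpha}{2\sqrt{2rn+u_\alpha^2}}\Big).$$

{\rm(ii)} If $N$ is given by (\ref{NL}) and $0<\alpha\le1/2$, then
$$x_\alpha=F^{-1}\big(\tfrac12(2\alpha)^{1/c}\big)\qquad\text{and}\qquad x_{1-\alpha}=F^{-1}\big(1-\tfrac12(2\alpha)^{1/c}\big).$$
\end{corollary}

\end{document}
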